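\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\parindent0mm \parskip0.3cm

{\LARGE\bf On the range of the correspondence between Bayesian log-linear and logistic regression models with $g$-priors}

\vspace{0.4cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} A log-linear model for a contingency table induces a logistic regression for any one of its factors. For a binary outcome and a model saturated in the other factors, Papathomas (2018) proved that the log-linear $g$-prior induces the logistic $g$-prior, and that the posteriors agree asymptotically in a table of fixed size. We determine how far this extends. The priors agree for every hierarchical model and any number of outcome levels. Under the original saturation hypothesis, we bound the total variation distance between the posteriors for every table of counts and every $g$. Up to an explicit error, the log-linear analysis is a logistic analysis in which each unobserved covariate pattern receives $\sqrt{2N/(\pi gm)}$ fictitious observations, where $N$ is the sample size and $m$ the number of patterns. This gives a sharp threshold. For $g=N$, under regularity and non-degeneracy conditions, the posteriors merge if and only if the number of unobserved patterns is $o(N)$. For the Zellner--Siow mixture, the critical number of patterns is of order $\sqrt N$. We also characterize the hierarchical models for which the posteriors merge in a fixed table.

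\section{Introduction}

Let $\mathcal P$ be a finite set of categorical variables, and let $Y\in\mathcal P$ have $K\ge2$ levels. A combination $x$ of levels of the other variables is called a stratum, and $m$ is the number of strata. The cell counts $n_{xy}$ are modelled as independent Poisson variables with means $\mu_{xy}$. Write $t_x=\sum_y n_{xy}$, $N=\sum_x t_x\geq 1$, $\bar t=N/m$ and $\bar n=N/(mK)$. Let $m_0$ be the number of empty strata, those with $t_x=0$.

A log-linear model states that $\theta=\log\mu=X_{ll}\lambda$ lies in the column space $\M$ of a full rank design matrix with an intercept. A hierarchical model is given by a family of subsets of $\mathcal P$, called terms, that includes $\{Y\}$ and is closed under taking subsets. Its space is $\M=\sum_T\mathcal F_T$, where $\mathcal F_T$ consists of the arrays that depend only on the factors in the term $T$. We call the model {\it covariate-saturated} if $\mathcal P\setminus\{Y\}$ is a term. We write $D$ for the set of factors that interact with $Y$.

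Split $\theta_{xy}=a_x+\eta_{xy}$, where $a_x=K^{-1}\sum_y\theta_{xy}$, and denote the centring map $\theta\mapsto\eta$ by $Q$. The conditional probability of $Y=y$ in stratum $x$ is
\[
p_{xy}=\frac1K\exp\{\eta_{xy}-s_x(\eta)\},\qquad s_x(\eta)=\log\Big(\frac1K\sum_y e^{\eta_{xy}}\Big). \tag{1}
\]
This is a multinomial logistic regression with parameter space $\B=Q\M$, of dimension $d\geq 1$. The usual coefficients $\beta$ are linear coordinates on $\B$. For a hierarchical model with corner point constraints, they are the elements of $\lambda$ that involve $Y$ (Agresti 2002). We work with $\eta$, since our conclusions do not depend on the coordinates.

Papathomas (2018) considered $K=2$ and covariate-saturated models. Theorem 1 of that paper shows that the $g$-prior for $\lambda$ implies the $g$-prior for $\beta$. Theorem 2 shows that the Normal approximations to the two posteriors agree once the sample is large enough for the priors to be ignored. No error bound is given, and the size of the table is fixed. For mixtures of $g$-priors, small discrepancies between the posteriors are reported numerically. Jing and Papathomas (2020) treat maximum likelihood estimates, standard errors and deviances for the same models.

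Exact agreement of Poisson and multinomial posteriors is known for priors that make the expected totals independent of the conditional probabilities. See Lindley (1964), Ghosh et al.\ (2006) and Forster (2010), and see Stern et al.\ (2026) for the related question of fixing a margin. These results do not cover the $g$-prior. It makes $\eta$ independent of $a_x$, whereas the expected total of stratum $x$ is $K\exp\{a_x+s_x(\eta)\}$. The totals therefore carry information on $\eta$, and the task is to measure it.

Our main contribution is a description of this information that is valid at every sample size. Theorem 2 shows that an empty stratum acts as a specific fraction of an observation, and bounds all remaining effects. For a fixed regression and $g=N$, the error is $O(\log N/\sqrt N)$ however large the table is. Theorem 3 deduces that the correspondence between the posteriors holds exactly when $m_0=o(g)$, and gives the limiting distance at the threshold. Theorem 4 locates the threshold for the Zellner--Siow mixture. The other two results concern the saturation hypothesis. It can be dropped for the priors (Theorem 1). For the posteriors in a fixed table, it can be weakened to the requirement that $D$ is a term, and no further (Theorem 5).

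Section 2 defines the priors and Section 3 states the results. Section 4 gives illustrations, and Section 5 a discussion. Complete proofs are in the Appendix.

\section{The $g$-priors and their mixtures}

We use the inner product $\ip{\theta}{\theta'}=(mK)^{-1}\sum_{x,y}\theta_{xy}\theta'_{xy}$, with norm $\|\cdot\|$. A vector $z$ indexed by strata is regarded as an array that is constant in $y$, so that $\|z\|^2=m^{-1}\sum_x z_x^2$. Gradients, Hessians and covariance operators refer to this inner product, for which $Q$ is an orthogonal projection. Set $\gamma=g/N$.

The $g$-prior (Zellner 1986) is Normal, with covariance $g$ times an inverse Fisher information. We use the specification of Ntzoufras et al.\ (2003) that is adopted in Papathomas (2018).

\underline{Log-linear model:} The prior is $\lambda\sim N\big((\log\bar n,0,\dots,0)^\top,\,(g/\bar n)(X_{ll}^\top X_{ll})^{-1}\big)$. Equivalently, $\theta$ has density proportional to
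\[
\exp\{-\|\theta-\log\bar n\|^2/(2\gamma)\},\qquad\theta\in\M. \tag{2}
\]

\underline{Logistic regression:} The information is evaluated at $\eta=0$ with $\bar t$ trials in each stratum, and equals $N$ times the identity on $\B$. So $\eta$ has density proportional to
\[
\exp\{-\|\eta\|^2/(2\gamma)\},\qquad\eta\in\B. \tag{3}
\]
For baseline-category logits with a common design matrix $X_{lt}$ of $n_{lt}$ rows, this reads
\[
\beta\sim N\Big(0,\ \frac{gKn_{lt}}{N}\,(I_{K-1}+\mathbf 1\mathbf 1^\top)\otimes(X_{lt}^\top X_{lt})^{-1}\Big).
\]
For $K=2$ the covariance is $4gn_{lt}N^{-1}(X_{lt}^\top X_{lt})^{-1}$, as in Papathomas (2018).

The choice $g=N$ is the unit information prior. A mixture of $g$-priors places a distribution on $g$, and the Zellner--Siow mixture takes $g\sim\mathrm{IG}(1/2,N/2)$ (Liang et al.\ 2008).

\section{Correspondence between the two analyses}

\subsection{Prior distributions}

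{\bf Theorem 1:} For any log-linear model, the prior for $\eta$ implied by (2) is Normal with mean zero, and its covariance is at most that of (3) in the positive semidefinite order. It equals (3) if and only if $Q\M\subseteq\M$, and then $a$ and $\eta$ are independent. This condition holds for every hierarchical model, whichever factor is the outcome.

{\it Proof:} Let $P_\M$ and $P_\B$ be the orthogonal projections on $\M$ and $\B$. Since $Q$ annihilates constants, $\eta=Q\theta$ has mean zero and covariance $\gamma QP_\M Q$. The covariance of (3) is $\gamma P_\B$. Both operators are symmetric with range in $\B$, and for $h\in\B$,
\[
\ip{h}{QP_\M Qh}=\|P_\M h\|^2\le\|h\|^2,
\]
with equality exactly when $h\in\M$. This proves the comparison and the criterion. If $\B\subseteq\M$, then $\M$ is the orthogonal sum of $\B$ and $\A=(I-Q)\M$, so (2) factorizes. Finally, averaging over $y$ maps each $\mathcal F_T$ into itself, and hence so does $Q$. \hfill$\square$

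The orthogonal decomposition is the one that Knuiman and Speed (1988) and Dellaportas and Forster (1999) use to construct priors. Conditioning on $g$ gives the following.

{\bf Corollary 1:} For a hierarchical model, any mixture of log-linear $g$-priors implies the mixture of logistic $g$-priors with the same distribution for $g$.

\subsection{Posterior distributions in finite samples}

Let $\Pi_{ll}$ be the marginal posterior of $\eta$ in the log-linear analysis, and $\Pi_{lt}$ its posterior when the logistic regression is fitted directly. Put
\[
w=\sqrt{\frac{2N}{\pi gm}}.
\]
Let $\Pi_*$ be the logistic posterior, under the same prior (3), after {\it adding $w/K$ to every cell of every empty stratum}. By (1),
\[
\Pi_*(d\eta)\propto e^{-wS(\eta)}\,\Pi_{lt}(d\eta),\qquad S(\eta)=\sum_{x:\,t_x=0}s_x(\eta). \tag{4}
\]
We measure imbalance by $\Lambda=\|\ell\|$, where $\ell_x=\log\{\max(t_x,1)/\bar t\}$. Always $\Lambda\le\log\max(m,N)$.

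Distances are in total variation, $\TV(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$. They therefore bound the disagreement on the probability of any credible set. For a distribution $\nu$ on $\B$, let $\omega(\nu)^2$ be its Poincar\'e constant, the least number such that $\Var_\nu f\le\omega(\nu)^2E_\nu\|\nabla f\|^2$ for all locally Lipschitz $f$. If $\nu$ is log-concave, as $\Pi_{lt}$ and $\Pi_*$ are, and $\sigma^2$ is the largest eigenvalue of its covariance, then
\[
\sigma^2\le\omega(\nu)^2\le C\log(d+1)\,\sigma^2 \tag{5}
\]
for a universal $C$ (Klartag 2023). The logarithm can be removed (Bizeul et al.\ 2026), although we do not need this. Thus $\omega$ can be read as a posterior standard deviation.

{\bf Theorem 2:} Consider a covariate-saturated model, any table of counts and any $g>0$. Define
\[
R(\nu)=\frac K\gamma\big(\Lambda+2+E_\nu\|\eta\|\big)+\frac{K+1}{\sqrt\gamma}.
\]
Then
\begin{align*}
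\TV(\Pi_{ll},\Pi_*)&\le\omega(\Pi_*)\,R(\Pi_*), \tag{6}\\
\TV(\Pi_{ll},\Pi_{lt})&\le\omega(\Pi_{lt})\big\{R(\Pi_{lt})+\sqrt{Km_0/\gamma}\,\big\}. \tag{7}
\end{align*}

{\it Proof:} Integrating out $a_x$ multiplies the logistic posterior by a log-concave function of $s_x(\eta)$. Up to an explicit error, its logarithmic derivative is $-w$ for an empty stratum and zero otherwise. The Poincar\'e inequality turns this into a bound on the distance. See the Appendix.

The bounds involve only logistic posteriors, contain no explicit factor of $d$, and do not require maximum likelihood estimates to exist. For a fixed regression, (6) gives a rate that is uniform in the size of the table.

{\bf Corollary 2:} Fix $Y$, the factors in $D$ and the terms that involve $Y$. Let $J$ be the number of level combinations of $D$. Allow any number of other factors, and use the covariate-saturated model with $g=N\ge2$. Suppose that each cell of the $D\times Y$ margin holds at least $\epsilon N$ observations, where $\epsilon>0$.

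(a) For a constant $C$ that depends only on the regression and on $\epsilon$,
\[
\TV(\Pi_{ll},\Pi_*)\le C\log N/\sqrt N.
\]
(b) Let $N\to\infty$, with the proportions in the $D\times Y$ margin tending to $q_{jy}$ and $m/N^2\to\kappa\in[0,\infty]$. Then $\Pi_{ll}$ converges weakly to a point mass at $\eta_\kappa$. Here $\eta_\infty=0$, and for finite $\kappa$, $\eta_\kappa$ is the logistic maximum likelihood estimate for the table $q_{jy}+\sqrt{2\kappa/\pi}/(JK)$. If $\eta_0\ne0$, then $\eta_\kappa\ne\eta_0$ for every $\kappa>0$.

The logistic posterior converges to $\eta_0$ for any $m$. So the log-linear analysis loses consistency when $m$ reaches the order of $N^2$. Its credible sets are affected much earlier, as we show next.

\subsection{Thresholds for growing tables}

Consider a sequence of tables and covariate-saturated models, with $K$ fixed and $N\to\infty$. No sampling mechanism is assumed. Throughout, $c$ and $C$ denote positive constants that do not depend on $N$ and may change between occurrences. Our regularity condition concerns only the logistic fit.

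{\bf Condition (R):} The logistic maximum likelihood estimate $\hat\eta$ exists and $\|\hat\eta\|\le C$. All eigenvalues of the observed information $H$ at $\hat\eta$ are at least $cN$. The dimension satisfies $d^3=o(N)$.

This holds in the setting of Corollary 2, and it also allows the regression to grow. For $\delta\in\B$, with $\Phi$ the standard Normal distribution function, write
\[
\Delta(\delta)=\ip{\delta}{H^{-1}\delta}^{1/2},\qquad \Psi(\delta)=2\Phi\{\Delta(\delta)/2\}-1.
\]

{\bf Theorem 3:} Assume (R), and let $g=g_N\ge N$.

(a) If $m_0=O(g)$, then
\[
\TV(\Pi_{ll},\Pi_{lt})=\Psi\{-w\nabla S(\hat\eta)\}+o(1).
\]
In particular, the distance tends to zero if $m_0=o(g)$.

(b) If $S(\hat\eta)\ge c\,m_0$, then
\[
\TV(\Pi_{ll},\Pi_{lt})\to0\iff m_0/g\to0,\qquad
\TV(\Pi_{ll},\Pi_{lt})\to1\iff m_0/g\to\infty.
\]

{\it Proof:} For $m_0=O(g)$, both posteriors are close to Normal distributions with covariance $H^{-1}$, and the factor in (4) separates their means. For larger $m_0$, a translation argument gives a set that carries almost all of $\Pi_{lt}$ and almost none of $\Pi_{ll}$. See the Appendix.

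By (1), $s_x=K^{-1}\sum_y\log\{1/(Kp_{xy})\}$ is a Kullback--Leibler divergence between the uniform distribution and $p_x$. The condition in (b) therefore says that, on average over the empty strata, the fitted probabilities stay away from $1/K$. Such a condition is natural, because the fictitious observations pull the fit towards $1/K$.

Under the Zellner--Siow mixture, the correspondence fails for smaller tables, even with no empty stratum. For $b\in\mathbb R^m$ put
\[
G(b,\eta)=\tfrac12\log\{1+\|\eta\|^2+\|b-s(\eta)\|^2\}.
\]

{\bf Theorem 4:} Assume (R), and use the Zellner--Siow mixture in both analyses.

(a) If $m=o(\sqrt N)$, then $\TV(\Pi_{ll},\Pi_{lt})\to0$.

(b) If $c\sqrt N\le m\le C\sqrt N$ and $\min_x t_x\ge c\,\bar t$, then
\[
\TV(\Pi_{ll},\Pi_{lt})=\Psi\{-m\nabla_\eta G(\ell,\hat\eta)\}+o(1).
\]
If in addition all the $t_x$ are equal and $\|\hat\eta\|\ge c$, the distance is bounded away from zero.

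{\it Proof:} Integrating out $g$ gives multivariate Cauchy priors, of dimensions $m+d$ and $d$. The $m$ extra dimensions contribute a gradient of order $m$ to the log posterior of $\eta$, which matters when $m$ is of order $\sqrt N$. See the Appendix.

\subsection{Models that are not covariate-saturated}

{\bf Theorem 5:} Fix the factors and a hierarchical model, and take $g=N$. Let $N\to\infty$ with $n_{xy}/N\to q_{xy}>0$, where $\log q\in\M$. Put $\eta^0=Q\log q$.

(a) If $D$ is a term of the model, then $\TV(\Pi_{ll},\Pi_{lt})\to0$.

(b) Otherwise, there is a Lebesgue null set $\mathcal Z\subset\B$, depending only on the model, such that $\liminf\TV(\Pi_{ll},\Pi_{lt})>0$ whenever $\eta^0\notin\mathcal Z$.

{\it Proof:} The limiting precisions agree exactly when the derivatives of $s$ at $\eta^0$ lie in $\A$. We show in the Appendix that this holds on a set of positive measure only if $D$ is a term.

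The condition on $D$ is the collapsibility condition of Asmussen and Edwards (1983), and the likelihood factorization behind (a) is theirs.

\section{Illustrations}

\subsection{Small tables}

For binary $X$ and $Y$, the model $\theta_{xy}=\lambda+\lambda^Yy+\lambda^{XY}xy$ is not hierarchical. It implies the prior variance $6g/N$ for the logistic intercept, whereas (3) gives $8g/N$. So the condition in Theorem 1 can fail.

For the model $YA+YB$, the priors correspond by Theorem 1. However, $D=\{A,B\}$ is not a term, so the posteriors stay apart for almost every $\eta^0$. Adding $AB$ restores the correspondence.

\subsection{A sparse table}

Let $Y$ be binary, let the regression contain only an intercept, and take $g=N$. Suppose that the proportion of successes tends to $p\in(0,1)$, that observations fall independently and uniformly on the strata, and that $m/N\to\tau\in(0,\infty)$. Then $m_0/m\to e^{-1/\tau}$ in probability. By Theorem 3, the distance converges in probability to $2\Phi(\Delta/2)-1$, where
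\[
\Delta=\sqrt{\frac{2\tau}{\pi}}\;e^{-1/\tau}\,\frac{|p-1/2|}{\sqrt{p(1-p)}}.
\]
Table 1 evaluates this limit.

\begin{center}
{\bf Table 1:} Limiting distance between the posteriors for $p=0.2$.\\[0.2cm]
\begin{tabular}{lccccc}
\hline
Strata per observation, $\tau$ & 1/4 & 1 & 4 & 16 & 64\\
Shift $\Delta$, in posterior standard deviations & 0.005 & 0.22 & 0.93 & 2.25 & 4.71\\
Total variation distance & 0.002 & 0.09 & 0.36 & 0.74 & 0.98\\
\hline
\end{tabular}
\end{center}

As a finite example, take 200 successes among $N=1000$ subjects, classified by 20 further binary factors. Then $\Pi_*$ adds about 408 successes and 408 failures. This moves the fitted probability from $0.20$ to about $0.33$, although its standard error is only $0.013$.

\subsection{The coronary heart disease table}

The real data analysed by Papathomas (2018) have $N=1841$ and $m=32$. Here $m_0/N<0.02$, but $m/\sqrt N\approx0.75$. The table is thus far below the threshold of Theorem 3 and close to that of Theorem 4. This is consistent with the findings in that paper, where the credible intervals were almost identical for $g=N$ and differed noticeably under mixtures.

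\section{Discussion}

Agreement of the priors is an algebraic property of hierarchical models. Agreement of the posteriors also depends on the terms among the covariates, on the size of the table, and on whether $g$ is learned from the data. The failure in large tables is an incidental parameter effect in the sense of Neyman and Scott (1948). With $g=N$, one empty stratum has weight of order $m^{-1/2}$, but there can be almost $m$ of them. By Theorem 3, taking $g\ge N$ of larger order than $m_0$ restores the correspondence, at the price of a more diffuse prior for $\beta$.

Theorems 2--4 assume a covariate-saturated model, and we have not determined the thresholds for smaller models in growing tables. Theorem 4 covers one mixture only. We do not claim that the restriction $d^3=o(N)$ is optimal.

\vspace{0.4cm}
{\large\bf Appendix}

We first record some facts. Each $s_x$ is convex on $\B$, with $s_x(0)=0$, and is non-negative by Jensen's inequality. Its first and second derivatives in a direction $h$ are
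\[
\partial_hs_x=\sum_yp_{xy}h_{xy},\qquad \partial_h^2s_x=\Var_{p_x}(h_x)\le\sum_yh_{xy}^2.
\]
With the Cauchy--Schwarz inequality, these give
\[
\|s(\eta)-s(\eta')\|\le\sqrt K\|\eta-\eta'\|,\qquad\|\nabla S\|\le\sqrt{Km_0m},\qquad 0\preceq\nabla^2S\preceq mK\,I. \tag{A.1}
\]
Convexity also gives $\partial_\eta s_x(\eta)\ge s_x(\eta)$ for the derivative in the direction $h=\eta$. The logistic log-likelihood is $L(\eta)=\sum n_{xy}\log p_{xy}$, and $-\partial_h^2L=\sum_xt_x\Var_{p_x}(h_x)$.

We use the following consequence of the inequality of Brascamp and Lieb (1976). A distribution with density $e^{-V}$ on a convex set, where $\nabla^2V\succeq\rho I$ and $\rho>0$, has $\omega^2\le1/\rho$.

Let $u_x=\log\sum_y\mu_{xy}=a_x+\log K+s_x(\eta)$. Since $\theta_{xy}=u_x+\log p_{xy}$, the Poisson likelihood is proportional to
\[
e^{L(\eta)}\prod_x\exp(t_xu_x-e^{u_x}). \tag{A.2}
\]
This is the multinomial--Poisson factorization (Baker 1994). Put $v=\gamma m$, so that $w=\sqrt{2/(\pi v)}$. In a covariate-saturated model, $\A=\mathbb R^m$. By (2) and Theorem 1, $\eta$ then has the prior (3), and given $\eta$ the $u_x$ are independent $N(\log\bar t+s_x(\eta),v)$. For $\alpha\in\mathbb R$ and $z\in\mathbb R^m$ define
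\[
f_t(\alpha)=\log\int\exp\Big\{tu-e^u-\frac{(u-\alpha)^2}{2v}\Big\}du,
\]
\[
F(z)=\sum_xf_{t_x}(\log\bar t+z_x),\qquad F_*(z)=F(z)+w\sum_{x:\,t_x=0}z_x.
\]
Integrating out $u$ gives the exact identities
\[
\Pi_{ll}(d\eta)\propto e^{F(s(\eta))}\,\Pi_{lt}(d\eta)\propto e^{F_*(s(\eta))}\,\Pi_*(d\eta). \tag{A.3}
\]

{\bf Lemma 1:} For every $v>0$ and integer $t\ge0$, the function $f_t$ is concave, and
\[
\big|f_t'(\alpha)+w\,1_{\{t=0\}}\big|\le\frac{2+|\alpha-\log\max(t,1)|}{v}\qquad\text{for all }\alpha.
\]

{\it Proof:} Let $U$ have density proportional to the integrand that defines $f_t(\alpha)$. Then $vf_t'=E(U-\alpha)$ and $vf_t''=\Var(U)/v-1$. The Brascamp--Lieb inequality gives $\Var(U)\le v$. So $f_t$ is concave and $vf_t'$ is 1-Lipschitz. It therefore suffices to prove the bound at $\alpha=\log\max(t,1)$.

Let $t\ge1$ and $\alpha=\log t$. Then $Z=U-\log t$ has density proportional to $\exp\{t(z-e^z)-z^2/(2v)\}$, and we must show that $|EZ|\le2$. Integration by parts gives $EZ/v=t(1-Ee^Z)\le-t\,EZ$, so $EZ\le0$. Given $Z<0$, the density of $-Z$ on $r>0$ is proportional to $\exp(-r-e^{-r})$ times the decreasing function $\exp\{-(t-1)(r+e^{-r})-r^2/(2v)\}$. A decreasing factor cannot increase the mean. Hence
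\[
-EZ\le E(-Z\mid Z<0)\le\frac{\int_0^\infty r\exp(-r-e^{-r})\,dr}{\int_0^\infty\exp(-r-e^{-r})\,dr}\le\frac1{1-e^{-1}}<2.
\]

Let $t=0$ and $\alpha=0$. Take $Z$ standard Normal, and an independent $\zeta$ with $P(\zeta>u)=\exp(-e^u)$. Then $U$ is distributed as $\sqrt vZ$ given the event $\mathcal E=\{\sqrt vZ<\zeta\}$. Let $M=\Phi'/\Phi$. We have $E(Z\mid Z<z)=-M(z)$ and $\Var(Z\mid Z<z)=1+M'(z)$. So $-1\le M'\le0$, and $M(0)=\sqrt{2/\pi}$. Conditioning on $\zeta$,
\[
v\{f_0'(0)+w\}=E\big[\sqrt v\{M(0)-M(\zeta/\sqrt v)\}\,\big|\,\mathcal E\big],
\]
which lies between $-E(\zeta^-\mid\mathcal E)$ and $E(\zeta^+\mid\mathcal E)$. As $P(\mathcal E\mid\zeta)$ is increasing in $\zeta$ and $\zeta^-$ is non-increasing,
\[
E(\zeta^-\mid\mathcal E)\le E\zeta^-=\int_0^\infty\{1-\exp(-e^{-u})\}\,du\le1.
\]
Also $P(\mathcal E)\ge P(Z<0)P(\zeta>0)=1/(2e)$, and $E\zeta^+\le\int_0^\infty e^{-1-u}du=1/e$. Hence $E(\zeta^+\mid\mathcal E)\le2$. \hfill$\square$

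In our inner product, the gradient of a function on $\mathbb R^m$ is $m$ times its vector of partial derivatives. Since $m/v=1/\gamma$ and $w\sqrt{m_0m}\le\sqrt{m_0/\gamma}$, Lemma 1 shows that $F$ and $F_*$ are concave, with
\[
\|\nabla F_*(z)\|\le\frac{\Lambda+2+\|z\|}{\gamma},\qquad
\|\nabla F(z)\|\le\frac{\Lambda+2+\|z\|}{\gamma}+\sqrt{\frac{m_0}{\gamma}}. \tag{A.4}
\]

The next lemma is a standard use of the Poincar\'e inequality; see, for example, Huggins et al.\ (2018).

{\bf Lemma 2:} If $\nu$ and $\nu'\propto e^U\nu$ are probability distributions and $U$ is $l$-Lipschitz, then $\TV(\nu,\nu')\le\omega(\nu)\,l/2$.

{\it Proof:} Put $f=(d\nu'/d\nu)^{1/2}$, so that $E_\nu f^2=1$ and $\|\nabla f\|\le lf/2$. By the Cauchy--Schwarz inequality,
\[
\TV(\nu,\nu')^2\le\tfrac14E_\nu(f-1)^2\,E_\nu(f+1)^2=\Var_\nu f\le\omega(\nu)^2l^2/4. \tag*{$\square$}
\]

{\bf Proof of Theorem 2:} Take $\nu=\Pi_*$ and $\omega=\omega(\nu)$. The prior (3) and the concavity of the log-likelihood give $\omega^2\le\gamma$. Put $r=E_\nu\|\eta\|+\sqrt\gamma$ and $\mathcal E=\{\|\eta\|\le r\}$. By the Chebyshev and Poincar\'e inequalities,
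\[
\nu(\mathcal E^c)\le\omega^2/\gamma\le\omega/\sqrt\gamma.
\]
Define
\[
\tilde F(z)=\inf_{\|z'\|\le\sqrt Kr}\{F_*(z')+\ip{\nabla F_*(z')}{z-z'}\}.
\]
By concavity, $\tilde F\ge F_*$, with equality when $\|z\|\le\sqrt Kr$. By (A.1), equality holds at $z=s(\eta)$ for all $\eta\in\mathcal E$. By (A.1) and (A.4), $\tilde F\circ s$ is Lipschitz with constant $l=\sqrt K(\Lambda+2+\sqrt Kr)/\gamma$.

Let $\tilde\nu\propto e^{\tilde F\circ s}\nu$, which can be normalized because $\nu$ has Gaussian tails. Lemma 2 gives $\TV(\tilde\nu,\nu)\le\omega l/2$. By (A.3), $\Pi_{ll}$ is obtained from $\tilde\nu$ by multiplying by a function that is at most one and equals one on $\mathcal E$, and then normalizing. So $\Pi_{ll}\ge\tilde\nu$ on $\mathcal E$, and
\[
\TV(\Pi_{ll},\tilde\nu)\le\tilde\nu(\mathcal E^c)\le\nu(\mathcal E^c)+\omega l/2.
\]
Therefore $\TV(\Pi_{ll},\nu)\le\omega(l+1/\sqrt\gamma)\le\omega R(\nu)$, which is (6). For (7), repeat the argument with $\nu=\Pi_{lt}$ and with $F$ in place of $F_*$. By (A.4), this adds $\sqrt{Km_0/\gamma}$ to $l$. \hfill$\square$

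{\bf Proof of Corollary 2:} The arrays in $\B$ depend on $x$ only through the level combination $j$ of $D$, and each $j$ corresponds to $m/J$ strata. So $\B$ is a fixed Euclidean space.

The augmented table has total $N_*=N+wm_0$, where $wm_0\le\sqrt m$. If $m\le2JN$, then $N_*\le CN$. If $m>2JN$, then each $j$ has at least $m/(2J)$ empty strata. In both cases $N_*\ge c\max(N,\sqrt m)$, and all proportions $q^*_{jy}$ in the augmented $D\times Y$ margin are at least $c$.

Up to a constant, the negative log density of $\Pi_*$ is
\[
V(\eta)=-N_*\sum_{j,y}q^*_{jy}\log p_{jy}+\|\eta\|^2/2.
\]
Its minimizer $\eta_*$ satisfies $V(\eta_*)\le V(0)=N_*\log K$. So all $p_{jy}(\eta_*)\ge c$, and $\|\eta_*\|\le C$. The Hessian of $V$ is at most $CN_*I$ everywhere, and at least $cN_*I$ within distance one of $\eta_*$. With $r=\|\eta-\eta_*\|$, convexity gives
\[
cN_*\min(r^2,r)\le V(\eta)-V(\eta_*)\le CN_*r^2.
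\]
Integrating in the fixed dimension $d$ yields $E_{\Pi_*}r^2\le C/N_*$. Hence $E_{\Pi_*}\|\eta\|\le C$, and $\omega(\Pi_*)^2\le C/N_*$ by (5). Since $\Lambda\le\log\max(m,N)\le C\log N_*$, the bound (6) is at most $C\log N_*/\sqrt{N_*}\le C\log N/\sqrt N$. This proves (a).

For (b) with finite $\kappa$, the amount added to each cell of the margin, divided by $N$, tends to $\sqrt{2\kappa/\pi}/(JK)$. For $\kappa=\infty$, $q^*$ tends to the uniform table. So $V/N_*$ converges locally uniformly to a strictly convex function with minimizer $\eta_\kappa$, and $\eta_*\to\eta_\kappa$. Together with $E_{\Pi_*}r^2\to0$ and (a), this gives the weak convergence. For $0<\kappa<\infty$, the added cells contribute a positive multiple of $\sum_js_j(\eta)$ to the negative log-likelihood. If $\eta_0\ne0$, the derivative of this sum at $\eta_0$ in the direction $\eta_0$ is at least $\sum_js_j(\eta_0)>0$. Hence $\eta_\kappa\ne\eta_0$. \hfill$\square$

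Theorems 3 and 4 use a Normal approximation that allows a steep prior. Approximations in growing dimension have a long history (e.g.\ Ghosal 2000), and the comparison of Hessians below is the self-concordance argument of Bach (2010). Let $\mathcal N=\{\eta\in\B:\|\eta-\hat\eta\|\le N^{-1/4}\}$.

{\bf Lemma 3:} Assume (R). Let $U$ be a continuously differentiable function on $\B$ and let $\delta\in\B$, both depending on $N$, with $\|\delta\|=O(\sqrt N)$. Suppose that

(i) $U(\eta)-U(\hat\eta)\le C\sqrt N\|\eta-\hat\eta\|$ for all $\eta$;

(ii) $\sup_{\eta\in\mathcal N}\|\nabla U(\eta)-\delta\|=o(\sqrt N)$.

Then the distribution with density proportional to $e^{L+U}$ is within $o(1)$ of $N(\hat\eta+H^{-1}\delta,H^{-1})$ in total variation.

{\it Proof:} The space $\B$ is invariant under permutations of the levels of each factor, and these act transitively on the cells. So the matrix of $P_\B$ has constant diagonal $d/(mK)$, which gives
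\[
\max_{x,y}|h_{xy}|\le\sqrt d\,\|h\|,\qquad h\in\B. \tag{A.5}
\]
Moving from $\hat\eta$ to $\hat\eta+h$ thus changes each $p_{xy}$ by a factor of at most $\exp(2\sqrt d\|h\|)$ in either direction. A variance is a minimum of weighted sums of squares, so
\[
e^{-2\sqrt d\|h\|}H\preceq-\nabla^2L(\hat\eta+h)\preceq e^{2\sqrt d\|h\|}H.
\]
Put $\xi=H^{1/2}(\eta-\hat\eta)$ and $V(\xi)=L(\hat\eta)-L(\eta)$, and normalize $U(\hat\eta)=0$. Choose $A\to\infty$ with $A^4d^3=o(N)$, and let $\mathcal K=\{\|\xi\|\le A\sqrt d\}$. For large $N$, this ball corresponds to a subset of $\mathcal N$. On $\mathcal K$,
\[
\nabla^2V=I+O(Ad/\sqrt N),\qquad\|\nabla V(\xi)-\xi\|=O(A^2d^{3/2}/\sqrt N)=o(1).
\]
By (ii), the distribution conditioned on $\mathcal K$ is therefore $N(H^{-1/2}\delta,I)$ conditioned on $\mathcal K$, tilted by the exponential of an $o(1)$-Lipschitz function. The conditioned Normal has $\omega\le1$, so by Lemma 2 the tilt changes it by $o(1)$. As $\|H^{-1/2}\delta\|=O(1)$, the unconditioned Normal gives $\mathcal K$ probability $1-o(1)$.

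It remains to show that $e^{-V+U}$ has negligible relative mass outside $\mathcal K$. In orthonormal coordinates, the cube $[-1,1]^d$ lies in $\mathcal K$, and $-V+U\ge-Cd$ on it. So the integral over $\mathcal K$ is at least $e^{-Cd}$. Outside $\mathcal K$, convexity gives $V\ge A\sqrt d\|\xi\|/4$, and (i) gives $U\le C\|\xi\|$. For large $N$, the integral there is thus at most
\[
e^{-A^2d/8}\int e^{-\sqrt d\|\xi\|}d\xi\le e^{-A^2d/8}\,2^d,
\]
where we used $\sqrt d\|\xi\|\ge\sum_i|\xi_i|$. The ratio of the two integrals tends to zero. \hfill$\square$

The distance between $N(\hat\eta,H^{-1})$ and $N(\hat\eta+H^{-1}\delta,H^{-1})$ is $\Psi(\delta)$. Since $p\log^2p\le1$ on $(0,1]$, we also have
\[
\ip{\hat\eta}{H\hat\eta}=\sum_xt_x\Var_{p_x}(\log p_x)\le KN,\qquad\text{so that}\qquad\Delta(\delta)\ge\frac{|\ip{\delta}{\hat\eta}|}{\sqrt{KN}}. \tag{A.6}
\]

{\bf Proof of Theorem 3:} As $\gamma\ge1$, Lemma 3 applies with $U=-\|\eta\|^2/(2\gamma)$ and $\delta=0$. So $\Pi_{lt}$ is within $o(1)$ of $N(\hat\eta,H^{-1})$, whatever the value of $m_0$. Let $W=F\circ s=F_*\circ s-wS$ and $\delta=-w\nabla S(\hat\eta)$. By (A.1) and (A.4), uniformly for $\|\eta-\hat\eta\|\le2N^{-1/4}$,
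\[
\nabla W(\eta)=\delta+O\{(\Lambda+1)/\gamma\}+o(wm),\qquad\|\delta\|\le\sqrt{KNm_0/g}. \tag{A.7}
\]

(a) Here $m\le m_0+N=O(g)$. Hence $wm=O(\sqrt N)$, and
\[
(\Lambda+1)/\gamma\le(\log N+\log\gamma+C)/\gamma=O(\log N).
\]
Take $U=W-\|\eta\|^2/(2\gamma)$. Condition (ii) of Lemma 3 follows from (A.7). Condition (i) follows from the concavity of $F$ and of the quadratic term, since by (A.1) and (A.4),
\[
W(\eta)-W(\hat\eta)\le\sqrt K\,\|\nabla F(s(\hat\eta))\|\,\|\eta-\hat\eta\|\le C\sqrt N\|\eta-\hat\eta\|.
\]
Lemma 3 and (A.3) now give the formula for the distance. By (A.7), $\Delta(\delta)^2\le Cm_0/g$, which proves the last statement in (a).

(b) We have $-\ip{\delta}{\hat\eta}\ge wS(\hat\eta)\ge cwm_0$. By (A.6), (A.7) and $m\le m_0+g$,
\[
c\,\frac{(m_0/g)^2}{1+m_0/g}\le\Delta(\delta)^2\le C\,\frac{m_0}{g}.
\]
By (a), the distance stays away from both zero and one along any subsequence on which $m_0/g$ has a limit in $(0,\infty)$. Both equivalences will follow, by passing to subsequences, once we show that the distance tends to one when $m_0/g\to\infty$.

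In that case, for large $N$, $m_0\ge m-N\ge m/2$ and $\Lambda\le\log m$. Since $wm=\sqrt{2m/(\pi\gamma)}$ and $\gamma\ge1$, both error terms in (A.7) are $o(wm)$. So $-\ip{\nabla W(\eta)}{\hat\eta}\ge cwm$ on the neighbourhood in (A.7). Put $h=\hat\eta/\sqrt N$. As $wm/\sqrt N=\sqrt{2m/(\pi g)}\to\infty$, there is a sequence $\rho\to\infty$ such that
\[
W(\eta-h)-W(\eta)\ge2\rho\qquad\text{for all }\eta\in\mathcal N.
\]
Let $f$ be the density of $\Pi_{lt}$, and $\mathcal E=\{\eta:f(\eta-h)\ge e^{-\rho}f(\eta)\}$. On $\mathcal E\cap\mathcal N$,
\[
f(\eta)e^{W(\eta)}\le e^{-\rho}f(\eta-h)e^{W(\eta-h)}.
\]
Integrating and using (A.3) gives $\Pi_{ll}(\mathcal E\cap\mathcal N)\le e^{-\rho}\to0$.

On the other hand, the density $f(\cdot-h)$ gives $\mathcal E^c$ probability at most $e^{-\rho}$. So $N(\hat\eta+h,H^{-1})$ gives it probability $o(1)$. The likelihood ratio of $N(\hat\eta,H^{-1})$ to this Normal distribution has second moment $\exp\ip{h}{Hh}\le e^K$, by (A.6). The Cauchy--Schwarz inequality then shows that $N(\hat\eta,H^{-1})$, and hence $\Pi_{lt}$, gives $\mathcal E^c$ probability $o(1)$. Also $\Pi_{lt}(\mathcal N)\to1$, because the trace of $H^{-1}$ is $o(N^{-1/2})$. Thus $\Pi_{lt}(\mathcal E\cap\mathcal N)\to1$. \hfill$\square$

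{\bf Proof of Theorem 4:} Now $\gamma\sim\mathrm{IG}(1/2,1/2)$. Integrating it out, the logistic prior is proportional to $(1+\|\eta\|^2)^{-(d+1)/2}$. Its logarithm is Lipschitz with constant $(d+1)/2=o(\sqrt N)$. By Lemma 3, $\Pi_{lt}$ is within $o(1)$ of $N(\hat\eta,H^{-1})$.

Put $k=m+d+1$. The log-linear prior is proportional to
\[
(1+\|\theta-\log\bar n\|^2)^{-k/2}=\exp\{-kG(u-\log\bar t,\eta)\}.
\]
By (A.2), $\Pi_{ll}$ has density proportional to $e^{L+U}$, where
\[
U(\eta)=\log\int\exp\Big\{\sum_x(t_xu_x-e^{u_x})-kG(u-\log\bar t,\eta)\Big\}du.
\]
The integral is finite because $k>m$. The function $r\mapsto\frac12\log(1+r^2)$ is $\frac12$-Lipschitz. By (A.1), $G$ is therefore $\frac12$-Lipschitz in $b$ and $\frac12\sqrt{K+1}$-Lipschitz in $\eta$. Differentiating under the integral,
\[
\nabla U(\eta)=-k\,E\{\nabla_\eta G(u-\log\bar t,\eta)\},\qquad\|\nabla U\|\le Ck, \tag{A.8}
\]
where the expectation is over the posterior of $u$ given $\eta$. If $m=o(\sqrt N)$, Lemma 3 applies with $\delta=0$. This proves (a).

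In (b), condition (i) of Lemma 3 follows from (A.8). To check (ii), put $z_x=u_x-\log t_x$, so that $u-\log\bar t=\ell+z$. Given $\eta$, the density of $z$ is proportional to
\[
\exp\Big\{\sum_xt_x(z_x-e^{z_x})-kG(\ell+z,\eta)\Big\}.
\]
Integration by parts in each coordinate, and the Lipschitz bound for $G$ in $b$, give
\[
E\sum_xt_xz_x(e^{z_x}-1)\le m+\tfrac k2E\|z\|.
\]
For real $r$ we have $r(e^r-1)\ge\frac12\min(r^2,|r|)$. Let $|z|=\sqrt m\|z\|$ be the ordinary Euclidean norm. Since $\min(z_x^2,|z_x|)\ge z_x^2/\max(1,|z|)$, we have $\sum_x\min(z_x^2,|z_x|)\ge|z|-1$. Therefore
\[
\tfrac12\big(\min_xt_x\big)\big(\sqrt m\,E\|z\|-1\big)\le m+\tfrac k2E\|z\|.
\]
The numbers $\min_xt_x$, $m$ and $k$ are all of order $\sqrt N$. So $E\|z\|=O(m^{-1/2})$, uniformly in $\eta$.

Next, $\|\ell\|=O(1)$, because the $e^{\ell_x}$ are bounded below and have average one. For $h\in\B$,
\[
\ip{\nabla_\eta G(b,\eta)}{h}=\frac{\ip{\eta}{h}-\ip{b-s(\eta)}{\partial_hs(\eta)}}{1+\|\eta\|^2+\|b-s(\eta)\|^2}. \tag{A.9}
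\]
By (A.5), $\max_{x,y}|\eta_{xy}-\hat\eta_{xy}|\to0$ uniformly on $\mathcal N$. So $\|\partial_hs(\eta)-\partial_hs(\hat\eta)\|=o(1)\|h\|$ there. From (A.9) when $\|z\|\le1$, and from the boundedness of $\nabla_\eta G$ otherwise,
\[
\|\nabla_\eta G(\ell+z,\eta)-\nabla_\eta G(\ell,\hat\eta)\|\le C\|z\|+o(1),\qquad\eta\in\mathcal N.
\]
Take expectations, and use (A.8) and $k-m=o(\sqrt N)$. This gives (ii) with $\delta=-m\nabla_\eta G(\ell,\hat\eta)$, and Lemma 3 gives the formula for the distance.

If all the $t_x$ are equal, then $\ell=0$. For $b=0$ and $\eta=h=\hat\eta$, the numerator in (A.9) is at least $\|\hat\eta\|^2$, and the denominator is bounded. If also $\|\hat\eta\|\ge c$, then (A.6) gives $\Delta(\delta)\ge cm/\sqrt N$, which is bounded away from zero. \hfill$\square$

{\bf Proof of Theorem 5:} The parameter $\vartheta=\theta-\log N$ has a Normal prior that does not depend on $N$. Up to a constant, its log-likelihood divided by $N$ is $\sum\{(n_{xy}/N)\vartheta_{xy}-e^{\vartheta_{xy}}\}$. This concave function converges locally uniformly, with all its derivatives, to a function with a non-degenerate maximum at $\log q$. The same is true of $L/N$, with the maximum at $\eta^0$. Taylor expansion and dominated convergence, with the tails controlled by concavity, give the classical Normal approximation in total variation for both posteriors. Each approximation is centred at the corresponding maximum likelihood estimate.

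By Theorem 1, $\M=\A\oplus\B$. The precision of $\eta$ in the log-linear approximation is thus $N$ times the quadratic form
\[
\min_{a\in\A}\sum_{x,y}q_{xy}(a_x+h_{xy})^2=\sum_xq_{x+}\Var_{p_x}(h_x)+\min_{a\in\A}\sum_xq_{x+}\{a_x+\partial_hs_x(\eta^0)\}^2, \tag{A.10}
\]
where $q_{x+}=\sum_yq_{xy}$ and $p$ is evaluated at $\eta^0$. The first sum on the right is the corresponding form for the logistic approximation.

(a) Every $\eta\in\B$ depends on $x$ only through $D$. If $D$ is a term, then $s(\eta)$ and $\partial_hs(\eta)$ lie in $\mathcal F_D\subseteq\A$. The last term in (A.10) vanishes, so the precisions agree. Also $(u,\eta)$ ranges over $\A\times\B$, so by (A.2) the two maximum likelihood estimates of $\eta$ agree. This proves (a).

(b) Let $\mathcal Z=\{\eta\in\B:\partial_hs(\eta)\in\A\text{ for all }h\in\B\}$. For $\eta^0\notin\mathcal Z$, the two forms differ. Two Normal distributions with fixed and different covariances are at a distance that is bounded below, whatever their means. After rescaling by $\sqrt N$, this gives $\liminf\TV(\Pi_{ll},\Pi_{lt})>0$.

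The set $\mathcal Z$ is the common zero set of finitely many real analytic functions. It is therefore either null or equal to $\B$. Suppose that $\mathcal Z=\B$. Integrating from zero shows that $s(\eta)\in\A$ for all $\eta\in\B$. Label two levels of each factor by 0 and 1, and take a non-zero $b\in\mathbb R^K$ whose entries sum to zero. For real $r$ and $\varepsilon$, the array
\[
\eta_{xy}=b_y\,r_x,\qquad r_x=r+\varepsilon\sum_{Z\in D}1_{\{x_Z=1\}},
\]
lies in $\B$. For this array, $s_x(\eta)=\varphi(r_x)$, where $\varphi(r)=\log(K^{-1}\sum_ye^{rb_y})$.

As $D$ is not a term, each element of $\A$ is a sum of functions that each omit some factor of $D$. Its mixed difference between levels 1 and 0, over all factors of $D$, is therefore zero. Thus the difference of $\varphi$ of order $|D|$ and step $\varepsilon$ vanishes for all $r$ and $\varepsilon$, and $\varphi$ is a polynomial. This is impossible, since $\varphi$ is strictly convex with bounded derivative. Hence $\mathcal Z$ is null. \hfill$\square$

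\vspace{0.4cm}
{\large\bf References}

\begin{list}{}{\setlength{\itemsep}{0cm}\setlength{\parsep}{0cm}\setlength{\leftmargin}{0.5cm}\setlength{\itemindent}{-0.5cm}}

\item Agresti A (2002) Categorical data analysis, second ed. Wiley, New Jersey

\item Asmussen S, Edwards D (1983) Collapsibility and response variables in contingency tables. Biometrika 70:567--578

\item Bach F (2010) Self-concordant analysis for logistic regression. Electron J Stat 4:384--414

\item Baker SG (1994) The multinomial-Poisson transformation. The Statistician 43:495--504

\item Bizeul P, Klartag B, Lehec J (2026) Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474

\item Brascamp HJ, Lieb EH (1976) On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J Funct Anal 22:366--389

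\item Dellaportas P, Forster JJ (1999) Markov chain Monte Carlo model determination for hierarchical and graphical log-linear models. Biometrika 86:615--633

\item Forster JJ (2010) Bayesian inference for Poisson and multinomial log-linear models. Stat Methodol 7:210--224

\item Ghosal S (2000) Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity. J Multivar Anal 74:49--68

\item Ghosh M, Zhang L, Mukherjee B (2006) Equivalence of posteriors in the Bayesian analysis of the multinomial-Poisson transformation. Metron 64:19--28

\item Huggins JH, Campbell T, Kasprzak M, Broderick T (2018) Practical bounds on the error of Bayesian posterior approximations: a nonasymptotic approach. arXiv:1809.09505

\item Jing W, Papathomas M (2020) On the correspondence of deviances and maximum-likelihood and interval estimates from log-linear to logistic regression modelling. R Soc Open Sci 7:191483. arXiv:1711.10440

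\item Klartag B (2023) Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica. arXiv:2303.14938

\item Knuiman MW, Speed TP (1988) Incorporating prior information into the analysis of contingency tables. Biometrics 44:1061--1071

\item Liang F, Paulo R, Molina G, Clyde MA, Berger JO (2008) Mixtures of $g$ priors for Bayesian variable selection. J Am Stat Assoc 103:410--423

\item Lindley DV (1964) The Bayesian analysis of contingency tables. Ann Math Stat 35:1622--1643

\item Neyman J, Scott EL (1948) Consistent estimates based on partially consistent observations. Econometrica 16:1--32

\item Ntzoufras I, Dellaportas P, Forster JJ (2003) Bayesian variable and link determination for generalised linear models. J Stat Plan Infer 111:165--180

\item Papathomas M (2018) On the correspondence from Bayesian log-linear modelling to logistic regression modelling with $g$-priors. Test 27:197--220. arXiv:1409.3795

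\item Stern RB, Gong R, Kadane JB, Schervish MJ, Seidenfeld T (2026) Posterior invariance of multiplicative contrasts under margin constraints in contingency tables. arXiv:2604.24490

\item Zellner A (1986) On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In: Goel PK, Zellner A (eds) Bayesian inference and decision techniques. North-Holland, pp 233--243

\end{list}

\end{document}
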